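# WHICH EQUIVALENCES PRESERVE SAMPLING COST? QUASICONFORMAL GEOMETRY OF NOISY SCORES

Claude

*Autonomous unpublished manuscript*

## Abstract

An invertible change of variables leaves a statistical experiment intact, but it can alter the number of noisy score queries needed to draw a sample. We determine which changes of variables preserve that number up to a constant factor. Fix the dimension and the precision, and consider targets whose normalized scores stay within bounded distance of those of a standard Gaussian. A homeomorphism that is the identity outside a bounded set preserves their costs if and only if it is quasisymmetric, which in dimension at least two means quasiconformal. For such a map, each score oracle simulates the other exactly with constant expected overhead. For every other map of this kind, a single hidden bit gives unbounded cost ratios. For linear maps of condition number $K$ in dimension $d\ge2$, the largest ratio over two-point perturbations of the Gaussian is $\Theta(d\log^2(1+K/\sqrt d))$, uniformly in the precision. In particular, a diagonal rescaling can reduce a cost of order $d$ to a constant. The cost-preserving maps are exactly the affine maps when the Gaussian mean is unrestricted, and exactly the similarities when the targets are arbitrary.

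## 1 Introduction

A score-based sampler works in a chosen system of coordinates. Data may be rescaled or passed through an invertible encoder before isotropic noise is added. This loses no information, but it changes the neighborhoods over which a denoiser averages. Which changes of coordinates leave the cost of sampling essentially unchanged?

Anonymous (2027) shows that some do not. In that paper's model, an algorithm chooses a point $x_t\in\mathbb R^d$, a scalar scale $\sigma_t>0$ and a precision $0<b_t\le B$, and observes

$$Y_t=\sigma_t s_{P,\sigma_t}(x_t)+b_t^{-1/2}G_t,\qquad s_{P,\sigma}=\nabla\log\big(P*\mathcal N(0,\sigma^2I_d)\big),\tag{1}$$

with independent standard Gaussian vectors $G_t$. Its Theorem 3 gives two Blackwell-equivalent families with $m$ hidden signs whose costs differ by a factor of order $\sqrt{\log m}$ at precision $m^3$. A coordinate permutation and a diagonal rescaling carry one family to the other. In that construction the ratio diverges only when both the dimension and the precision grow.

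We take the transformation itself as the object of study. Every homeomorphism $f$ turns a family of targets into a Blackwell-equivalent one, and we ask whether $f$ changes all costs by at most a constant factor. There are three results.

- Theorem 1 identifies the cost-preserving deformations of a bounded region as the quasisymmetric ones. It assumes no differentiability of the map and no product structure of the targets. Unbounded ratios already occur on the line, with one hidden bit and fixed precision (Corollary 2).
- Theorem 3 finds the largest effect of a linear map on pairs of targets near a Gaussian, jointly in dimension and condition number. At unit precision, condition number $\sqrt d$ separates costs $\Theta(1)$ and $\Theta(d)$.
- Theorem 4 shows that wider target classes are rigid: they leave only the affine maps, and then only the similarities.

The converses turn a comparison of costs into a comparison of two seminorms, from which we recover the geometry of $f$. The matching construction answers a query in one coordinate system by running a reverse diffusion chain for a random number of steps in the other.

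## 2 Model and cost-preserving maps

Let $\mathcal P=\{P_\theta\}$ be a finite family of probability measures on $\mathbb R^d$ with the uniform prior. A protocol knows $\mathcal P$, queries (1) adaptively for the hidden $P_\theta$, stops at an almost surely finite time, and outputs a point. Let $T^*(\mathcal P)$ be the infimum of the expected number of queries over protocols with average total variation error at most $\delta$. Computation is free. A protocol can add its own noise, so we take $b_t=B$. Throughout,

$$B>0,\qquad 0\le\delta\le\delta_0:=1/400 .$$

For a homeomorphism $f$ of $\mathbb R^d$, write $f\mathcal P=\{f_\#P_\theta\}$. We say that $f$ *preserves cost* on a collection of families if one constant $C$ gives

$$C^{-1}T^*(\mathcal P)\le T^*(f\mathcal P)\le C\,T^*(\mathcal P)$$

for every family in the collection. A similarity $x\mapsto\lambda Ox+a$, with $\lambda>0$ and $O$ orthogonal, does so with $C=1$, because it only relabels queries and rotates responses.

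Let $\gamma=\mathcal N(0,I_d)$ have density $\phi$, and write $P(h)=\int h\,dP$. A *pair based on $P$* is a family $\{(1+h)P,(1-h)P\}$, where $h$ is Borel, $|h|\le1/2$, $P(h)=0$ and $P(|h|)>0$. Our main target class is

$$\mathcal D_U=\Big\{P:\ \sup_{x,\sigma}|\sigma s_{P,\sigma}(x)-\sigma s_{\gamma,\sigma}(x)|\le U\Big\}.\tag{2}$$

A target lies in some $\mathcal D_U$ exactly when the measure $P(dx)/\phi(x)$ is doubling at radii up to one (Lemma 5). Examples include all densities comparable to $\phi$, all mixtures of $\mathcal N(m,I_d)$ with bounded means, and some singular measures. Pairs based on $\gamma$ lie in $\mathcal D_1$.

A homeomorphism $f$ of $\mathbb R^d$ is *quasisymmetric* if, for some $H$ and all $a,x,x'$,

$$|x-a|\le|x'-a|\quad\Longrightarrow\quad|f(x)-f(a)|\le H|f(x')-f(a)|.\tag{3}$$

We use the following standard facts (Tukia & Väisälä, 1980; Heinonen, 2001, Chapters 10–11). For $d\ge2$, condition (3) is equivalent to quasiconformality. In every dimension, it implies that $f^{-1}$ is quasisymmetric and that, for some $C$ and $\alpha\in(0,1]$,

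$$\frac{|f(x)-f(a)|}{|f(x')-f(a)|}\le C\max\{t^\alpha,t^{1/\alpha}\},\qquad t=\frac{|x-a|}{|x'-a|}.\tag{4}$$

**Theorem 1** (Characterization of cost-preserving maps). *Let $d\ge1$, and let $f$ be a homeomorphism of $\mathbb R^d$ that is the identity outside a bounded set. The following are equivalent.*

1. *The map $f$ is quasisymmetric.*
2. *For every $U$ there is $C=C(d,B,U,f)$ with the following property. For $P\in\mathcal D_U$, any query to either of $P$ and $f_\#P$ can be answered with exactly the correct law using at most $C$ expected queries to the other. The procedure does not depend on $P$.*
3. *For every $U$, the map $f$ preserves cost on the families contained in $\mathcal D_U$.*
4. *The map $f$ preserves cost on the pairs based on $\gamma$.*

The simulation holds target by target. It therefore also compares costs for infinite families, other priors, worst-case criteria and every accuracy.

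**Corollary 2** (One hidden bit on the line). *Let $f_1(x)=x|x|$ on $[-1,1]$ and $f_2(x)=x^2$ on $[0,1]$, each extended by the identity. Then $f_1$ preserves cost on families in each $\mathcal D_U$, while $f_2$ changes the costs of pairs based on $\gamma$ by unbounded factors.*

Indeed, $f_1'$ is comparable to the doubling weight $\min\{|x|,1\}$, so $f_1$ is quasisymmetric. The points $a=0$, $x=-t$, $x'=t$ violate (3) for $f_2$ as $t\to0$.

## 3 Two-point sampling requirements and the converse

**Sensitivity supplied by one query.** For bounded $h$, define the seminorm

$$S_P(h)=\sup_{x,\sigma}\ \sigma^{-1}\big|\operatorname{Cov}\big(h(X),X\mid X+\sigma G=x\big)\big|,\qquad X\sim P,\tag{5}$$

which may be infinite. Put $S_P^f(h)=S_{f_\#P}(h\circ f^{-1})$. The largest gap between the two response means of a pair is comparable to $S_P(h)$. If its targets are well separated in TV and $BS_P(h)^2\le1$, the pair has cost of order $1/(BS_P(h)^2)$ (Lemma 6).

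**Dependence required by the output.** A localized perturbation has little mass, so a sampler with fixed error allowance could ignore it. We therefore add a second perturbation that has constant mass and is spread over many scales. It forces the output to depend on the hidden bit while contributing almost nothing to any response. As a result, cost preservation on pairs based on $\gamma$ implies

$$S_\gamma^f(h)\asymp S_\gamma(h)\quad\text{for all bounded Borel }h\tag{6}$$

(Lemma 7).

**From the seminorms to the map.** Let $\nu(dy)=f_\#\gamma(dy)/\phi(y)$, and let $\mathbb B(y,\rho)$ denote a closed ball. From (6) we first deduce that $\nu$ is doubling. Testing (6) on the product of a Gaussian bump and a logarithm then shows that $f$ sends most of each ball into a single ball of comparable measure. Continuity and connectedness upgrade this to the pointwise estimate

$$\nu\big(\mathbb B(f(a),|f(x)-f(a)|)\big)\asymp|x-a|^d,\tag{7}$$

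which gives (3). Appendix C proves the implication $4\Rightarrow1$ in this way.

## 4 Exact simulation across a change of variables

**The transformed response.** Put $\mu(dx)=P(dx)/\phi(x)$. Up to a known shift and factor, the mean response to a query for $f_\#P$ is

$$u'(y,\rho)=\frac{\int\rho^{-1}(f(x)-y)\,W(x)\,\mu(dx)}{\int W(x)\,\mu(dx)},\qquad W(x)=e^{-|f(x)-y|^2/(2\rho^2)}\frac{\phi(x)}{\phi(f(x))},\tag{8}$$

where $y\in\mathbb R^d$ and $\rho\in(0,1)$ encode the query. For quasisymmetric $f$, the weight $W$ is localized near one ball and is Hölder continuous at the scale of that ball, uniformly in $(y,\rho)$.

**Unbiased integration.** Since $W$ need not be smooth, (8) depends on arbitrarily fine scales of $\mu$. Each halving of the scale in a reverse diffusion chain can be simulated exactly at constant expected cost. The $k$th halving changes the expectation of a Hölder function by $O(2^{-\alpha k})$. Stopping at a geometrically distributed level thus gives bounded unbiased estimates of both integrals, after a common normalization (Lemma 10).

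**Restoring the Gaussian noise.** A Bernoulli factory forms their ratio without bias. A rejection step then converts bounded unbiased estimates of a vector into an exact Gaussian draw centered at that vector. Appendices D and E give the details of $1\Rightarrow2$.

For $2\Rightarrow3$, run a protocol for one family on simulated responses and apply $f$ or $f^{-1}$ to its output. The TV error is unchanged. Conditional on the past, each simulated query costs at most $C$ in expectation, so the expected cost grows by at most that factor. The implication $3\Rightarrow4$ is the case $U=1$.

## 5 Equivalent targets with the largest cost ratios

The constants in Theorem 1 depend on the map and the dimension. For linear maps acting on pairs, we can determine this dependence.

**Theorem 3** (Sharp cost ratio for linear maps). *Let $d\ge2$ and $K\ge1$, and let $A$ range over invertible matrices whose largest and smallest singular values have ratio at most $K$.*

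*(a) With $\mathcal P$ ranging over pairs based on $\gamma$ that have nonzero cost,*

$$\sup_{A,\mathcal P}\ \max\left\{\frac{T^*(\mathcal P)}{T^*(A\mathcal P)},\frac{T^*(A\mathcal P)}{T^*(\mathcal P)}\right\}\asymp d\log^2\!\Big(1+\frac K{\sqrt d}\Big).\tag{9}$$

*The comparison constants are absolute.*

*(b) For every family with densities between $\phi/2$ and $3\phi/2$, the costs $T^*(\mathcal P)$ and $T^*(A\mathcal P)$ agree within a factor $C_{d,B}\log^2(1+K)$.*

The ratio in (9) grows like $K^2$ until $K$ reaches $\sqrt d$, and only polylogarithmically afterwards. By part (a), the order in part (b) is optimal in each fixed dimension.

For a concrete case, take $B=1$ and $A=\operatorname{diag}(1,\sqrt d,\dots,\sqrt d)$. Appendix F gives a pair based on $\gamma$ with

$$T^*(\mathcal P)\asymp d,\qquad T^*(A\mathcal P)\asymp1 .$$

Its perturbation varies slowly along the first axis and is confined to a thin tube around that axis. Isotropic smoothing at a small scale sees little of the variation, and smoothing at a large scale misses the tube. After rescaling, one scale resolves both features.

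**Theorem 4** (Rigidity for wider target classes). *Let $d\ge1$, and let $f$ be any homeomorphism of $\mathbb R^d$.*

*(a) The map $f$ preserves cost on the collection of all pairs based on Gaussians $\mathcal N(m,I_d)$, $m\in\mathbb R^d$, if and only if it is affine.*

*(b) The map $f$ preserves cost on all pairs if and only if it is a similarity. If $f$ is affine but not a similarity, then for every $M$ some pair has $T^*(\mathcal P)\ge M$ and $T^*(f\mathcal P)\le1$.*

Thus a restriction on the targets is necessary in Theorems 1 and 3. Without one, an arbitrarily slight shear of the plane can reduce an arbitrarily large cost to one query. Appendix G gives the proof.

## 6 Related work

The closest work is Anonymous (2027), from which we take the oracle, the cost, and the comparison of equivalent targets. Our two-point bounds use its stopped KL argument and its method of synthesizing a sample from a correlated bit. Xun & Price (2026) and Liu (2026) bound score-query complexity in fixed coordinates under other error models. Robbins (2024) derives a change-of-variables formula for scores in which a smooth map transports the noising process along with the data. Here isotropic noise is added after the map, so that formula does not give the transformed oracle. Guth et al. (2022) study wavelet representations for diffusion models, and Hird & Livingstone (2023) quantify linear preconditioning for MCMC.

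Quasiconformal maps are known to be tied to the invariance of function spaces. Reimann (1974) treats BMO, and Wen & Zhou (2026) address the converse for general homeomorphisms. Koskela et al. (2010) and Koch et al. (2012) treat Triebel–Lizorkin and Besov spaces of positive smoothness. These Euclidean results use Lebesgue measure on both sides of the map. In (6) the measure moves with the map, and $S_\gamma$ is a Bloch-type seminorm, weaker than BMO because it allows cancellation.

Several proof devices are classical. We use the lacunary products of Salem & Zygmund (1947), in the spirit of the smooth singular measures of Kahane (1969). Testing a multiplier against logarithms is familiar from BMO theory (Stegenga, 1976). The counting step that proves (7) comes from the theory of regular mappings (David & Semmes, 1997). The simulator combines Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005), randomized telescoping (Rhee & Glynn, 2015), and Poisson acceptance coins (Beskos & Roberts, 2005). Chen et al. (2026) use such coins to sample Gaussian tilts from stochastic gradients, and our rejection step follows that idea.

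## 7 Conclusion

The class of targets determines which changes of variables preserve noisy-score sampling cost. Arbitrary targets allow only similarities, and perturbations of arbitrarily centered Gaussians allow affine maps. On $\mathcal D_U$, the admissible deformations of a bounded region are exactly the quasisymmetric ones. Two questions remain open here. We have not classified the cost-preserving maps on $\mathcal D_U$ that also deform the tails. We have also proved the upper bound in (9) with absolute constants only for pairs, and our bound for larger families depends on $d$ and $B$.

## AI use statement

This paper, including its proofs, was produced by an AI system.

## References

Anonymous. Equivalent targets, different sampling costs: Precision and scale geometry of noisy scores. Submission to ICLR, 2027.

A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.* 15, 2005.

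F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

G. David and S. Semmes. *Fractured Fractals and Broken Dreams*. Oxford University Press, 1997.

F. Guth, S. Coste, V. De Bortoli, and S. Mallat. Wavelet score-based generative modeling. *NeurIPS*, 2022.

J. Heinonen. *Lectures on Analysis on Metric Spaces*. Springer, 2001.

M. Hird and S. Livingstone. Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. arXiv:2312.04898, 2023.

J.-P. Kahane. Trois notes sur les ensembles parfaits linéaires. *Enseign. Math.* 15, 1969.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 1994.

H. Koch, P. Koskela, E. Saksman, and T. Soto. Bounded compositions on scaling invariant Besov spaces. arXiv:1209.6477, 2012.

P. Koskela, D. Yang, and Y. Zhou. Pointwise characterizations of Besov and Triebel–Lizorkin spaces and quasiconformal mappings. arXiv:1004.5507, 2010.

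J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.

R. A. Macías and C. Segovia. Lipschitz functions on spaces of homogeneous type. *Adv. Math.* 33, 1979.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 2005.

H. M. Reimann. Functions of bounded mean oscillation and quasiconformal mappings. *Comment. Math. Helv.* 49, 1974.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.

S. Robbins. Score change of variables. arXiv:2412.07904, 2024.

R. Salem and A. Zygmund. On lacunary trigonometric series. *Proc. Natl. Acad. Sci. USA* 33, 1947.

D. A. Stegenga. Bounded Toeplitz operators on $H^1$ and applications of the duality between $H^1$ and the functions of bounded mean oscillation. *Amer. J. Math.* 98, 1976.

P. Tukia and J. Väisälä. Quasisymmetric embeddings of metric spaces. *Ann. Acad. Sci. Fenn. Ser. A I Math.* 5, 1980.

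Y. Wen and Y. Zhou. BMO preservation and quasiconformality. arXiv:2611.04451, 2026.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

---

Appendices A–C prove the converse in Theorem 1, and Appendices D–E construct the simulator. Appendices F and G prove Theorems 3 and 4. We write $\phi_{r^2}$ for the density of $\mathcal N(0,r^2I_d)$ and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ may change between lines.

## A Gaussian windows and doubling

For a target $P$, put $\mu(dx)=P(dx)/\phi(x)$. For $z\in\mathbb R^d$ and $0<r<1$, define

$$\mu_r=\mu*\phi_{r^2},\qquad \pi_{z,r}(dx)=\frac{\phi_{r^2}(x-z)\mu(dx)}{\mu_r(z)},\qquad u(z,r)=r\nabla\log\mu_r(z)=\frac{\pi_{z,r}(X)-z}{r}.$$

We call $\pi_{z,r}$ a *window*. Completing the square shows that it is the law of $X\sim P$ given $X+\sigma G=x$, where $z=x/(1+\sigma^2)$ and $r=\sigma/\sqrt{1+\sigma^2}$. Tweedie's formula $\sigma s_{P,\sigma}(x)=(\pi_{z,r}(X)-x)/\sigma$ and definition (5) give

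$$\sigma s_{P,\sigma}(x)-\sigma s_{\gamma,\sigma}(x)=\sqrt{1-r^2}\,u(z,r),\qquad S_P(h)=\sup_{z,r}\frac{\sqrt{1-r^2}}r|\operatorname{Cov}_{\pi_{z,r}}(h,X)|.\tag{10}$$

For $P=\gamma$, the measure $\mu$ is Lebesgue measure. Writing $h_r=h*\phi_{r^2}$, we obtain

$$S_\gamma(h)=\sup_{z,\,r<1}\sqrt{1-r^2}\;r|\nabla h_r(z)|\le\|h\|_\infty.\tag{11}$$

**Lemma 5** (Bounded scores and doubling). *The following are equivalent, with constants depending only on each other and on $d$.*

*(a) $P\in\mathcal D_U$.*

*(b) $|u(z,r)|\le U'$ for all $z$ and all $r\le1/2$.*

*(c) $0<\mu(\mathbb B(z,2r))\le D\mu(\mathbb B(z,r))$ for all $z$ and all $r\le1$.*

*Under these conditions, for $r<1$ and $t\ge1$,*

$$\mu(\mathbb B(z,tr))\le Ct^Ce^{Ctr}\mu(\mathbb B(z,r)),\tag{12}$$

$$r^d\mu_r(z)\asymp\mu(\mathbb B(z,r)),\qquad\pi_{z,r}(|X-z|>tr)\le Ce^{-t^2/4}.\tag{13}$$

*Proof.* Equation (10) gives (a)$\Rightarrow$(b). Under (b), for $r\le1/2$,

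$$\pi_{z,r}\big(e^{\langle v,X-z\rangle/r}\big)=e^{|v|^2/2}\frac{\mu_r(z+rv)}{\mu_r(z)}\le e^{|v|^2/2+U'|v|}.$$

Hence $\pi_{z,r}(\mathbb B(z,Rr))\ge1/2$ for a constant $R\ge2$. It follows that $\mu(\mathbb B(z,2Rr))\le Cr^d\mu_r(z)\le C'\mu(\mathbb B(z,Rr))$, which is (c).

Under (c), repeated doubling proves (12) for $tr\le1$. For $tr>1$, cover $\mathbb B(z,tr)$ by $O((tr)^d)$ unit balls, and join each to $\mathbb B(z,1)$ by a chain of $O(tr)$ unit balls with consecutive centers at distance at most one. This gives (12) in general. Summing (12) against the Gaussian weight over shells gives (13). The tail bound makes $u$ bounded, so (a) holds. □

## B Pairs and quiet perturbations

All constants in this appendix are absolute.

**Lemma 6** (Cost of a pair). *Let $\mathcal P=\{(1\pm h)P\}$ be a pair, and put $S=S_P(h)$.*

*(a) $T^*(\mathcal P)\le1+C/(BS^2)$.*

*(b) If $P(|h|)\ge4\delta_0$, then $T^*(\mathcal P)\ge c/(BS^2)$.*

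*(c) If $S_P^f(h)\le\Lambda S<\infty$ with $\Lambda\ge1$, then $T^*(\mathcal P)\le C\Lambda^2T^*(f\mathcal P)$.*

*Proof.* Let $\pi$ be the posterior under $P$ at a query $(x,\sigma)$. The posterior means under the two targets are $\pi(X)\pm\operatorname{Cov}_\pi(h,X)/(1\pm\pi(h))$. The response means therefore differ by

$$\frac{2\operatorname{Cov}_\pi(h,X)}{\sigma(1-\pi(h)^2)}.$$

The supremum of the norm of this gap lies in $[2S,8S/3]$. Distinct targets have distinct scores, so $S>0$.

(a) Repeat a query with gap at least $S$ a total of $\lceil C/(BS^2)\rceil$ times. If $S=\infty$, use one query with a sufficiently large gap. A midpoint test gives a sign whose correlation with the hidden sign $\theta$ is known and at least $1/2$. Flip it at random to obtain $Z$ with $\mathbb E_\theta Z=\theta/2$. A draw from $(1+2Zh)P$ then has law $(1+\theta h)P$.

(b) The targets are at TV distance $P(|h|)$, so the output laws are at distance at least $2\delta_0$. By the chain rule for stopped transcripts (Anonymous, 2027, Lemma 7), the KL divergence of the transcript under $\theta$ from that under $-\theta$ is the expected sum of the one-query divergences. It is thus at most $\frac12B(8S/3)^2\,\mathbb E_\theta T$, where $T$ is the number of queries. Apply data processing and Pinsker's inequality for each $\theta$.

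(c) Every query to $f\mathcal P$ has two known possible means at distance at most $8\Lambda S/3$. Average $\lceil(8\Lambda/3)^2\rceil$ responses to a query for $\mathcal P$ with gap at least $S$, and project onto the gap direction. The result is a scalar Gaussian shift with at least the required signal-to-noise ratio. An affine map and independent Gaussian noise reproduce the desired response exactly. Simulate a protocol for $f\mathcal P$ in this way and apply $f^{-1}$ to its output. □

Call a sequence $(h_N)$ *quiet for $P$* if

$$P(h_N)=0,\qquad|h_N|\le1/4,\qquad P(|h_N|)\ge5\delta_0,\qquad S_P(h_N)\to0.$$

**Lemma 7** (From sensitivity gaps to cost gaps).

*(a) The measure $\gamma$ has a quiet sequence of odd trigonometric polynomials in $x_1$.*

*(b) Suppose $P$ has a quiet sequence. Let $h$ be bounded, with $P(h)=0$, $S_P(h)\le s$ and $S_P^f(h)\ge s'$, where $0<s,s'<\infty$. For every $0<\eta\le\delta_0/\|h\|_\infty$, some pair based on $P$ satisfies*

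$$T^*(\mathcal P)\ge\frac c{B\eta^2s^2},\qquad T^*(f\mathcal P)\le1+\frac C{B\eta^2s'^2}.\tag{14}$$

*(c) If $P$ has a quiet sequence and $f$ preserves cost on pairs based on $P$ with constant $C_0$, then $S_P$ and $S_P^f$ agree within a factor $C\sqrt{C_0}$ on bounded functions.*

*Proof.* (a) For $0\le k\le N$, put

$$\Pi_k(x)=\prod_{j=1}^k\big(1+iN^{-1/2}\sin(4^jx)\big),\qquad h_N(x)=\tfrac18\operatorname{Im}\Pi_N(x_1).$$

Then $|\Pi_k|\le\sqrt e<2$, and $h_N$ is odd. Distinct products of the sines have disjoint frequencies. The linear terms alone therefore show that $(\operatorname{Im}\Pi_N)^2$ has mean at least $1/2$ over its period $\pi/2$. Hence $|\operatorname{Im}\Pi_N|$ has mean at least $1/4$. The standard normal density exceeds $0.29$ on $[-\pi/4,\pi/4]$, so $\gamma(|h_N|)\ge0.29\pi/64>5\delta_0$.

The increment $\Delta_k=\operatorname{Im}(\Pi_k-\Pi_{k-1})$ is bounded by $2N^{-1/2}$, and its frequencies have modulus between $\frac23 4^k$ and $\frac43 4^k$. By the classical inequalities of Bernstein and Bohr, its derivative is bounded by $C4^kN^{-1/2}$ and its mean-zero primitive by $C4^{-k}N^{-1/2}$. Smoothing the former, or differentiating the smoothed latter twice, gives

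$$r\|(\Delta_k*\phi_{r^2})'\|_\infty\le CN^{-1/2}\min\{4^kr,(4^kr)^{-1}\}.$$

Summing over $k$ yields $S_\gamma(h_N)\le CN^{-1/2}$.

(b) Choose $N$ with $S_P(h_N)\le\eta s$. Both functions $g_\pm=h_N\pm\eta h$ define pairs, with $P(|g_\pm|)\ge4\delta_0$ and $S_P(g_\pm)\le2\eta s$. Their difference is $2\eta h$, so one of them has $S_P^f(g_\pm)\ge\eta s'$. Apply Lemma 6.

(c) The seminorms ignore constants, so we may center $h$. Letting $\eta\to0$ in (14) gives $(s'/s)^2\le CC_0$. Hence $S_P^f\le C\sqrt{C_0}\,S_P$. In particular, $(h_N\circ f^{-1})$ is quiet for $f_\#P$. The same argument for $f^{-1}$ gives the reverse inequality. □

## C Cost preservation implies quasisymmetry

**Lemma 8** (Gaussian multipliers). *Let $\zeta(x)=e^{-|x-a|^2/(2t^2)}$ with $0<t\le1/2$. For bounded $h$, with constants depending only on $d$,*

$$S_\gamma(\zeta)\ge c,\qquad S_\gamma\big(\zeta\,(h-h_t(a))\big)\le CS_\gamma(h).$$

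*Proof.* For the first bound, take $r=t$ and $|z-a|=t$ in (11).

For the second, assume $h_t(a)=0$ and put $S=S_\gamma(h)$. For $s\le1/2$ we have $|\nabla h_s|\le2S/s$. Consequently $\|h_{s'}-h_s\|_\infty\le CS$ whenever $s\le s'\le2s$. Moving from $a$ to $w$ at scale $t$ and then descending in scale gives

$$|h_s(w)|\le CS\big(1+\log(t/s)+|w-a|/t\big),\qquad s\le t.$$

Put $\tau^2=r^2+t^2$ and $k=|z-a|/\tau$. Multiplying the two Gaussians gives

$$(\zeta h)_r(z)=(t/\tau)^de^{-k^2/2}h_s(w),\qquad s=rt/\tau,\qquad w=a+t^2(z-a)/\tau^2.$$

Since $r/\tau=s/t\le1$ and $|w-a|/t\le k$,

$$r|\nabla(\zeta h)_r(z)|\le\frac st\,ke^{-k^2/2}|h_s(w)|+s|\nabla h_s(w)|\le CS.\qquad\square$$

Assume statement 4 of Theorem 1. Lemma 7 gives (6), and constants below may depend on $d$ and $f$. The measure $\nu(dy)=f_\#\gamma(dy)/\phi(y)$ has full support and no atoms. It equals Lebesgue measure outside a bounded set, and $\nu(f(E))\asymp|E|$ for Borel sets $E$. Let $\pi'_{y,\rho}$ denote its windows, with integration variable $Y$.

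**Step 1: the measure $\nu$ is doubling.** Fix $\rho\le1/2$ and write $m(y)=\pi'_{y,\rho}(Y)$. By (6), (10) and (11), every bounded $g$ satisfies

$$\rho^2|\nabla_y\pi'_{y,\rho}(g)|=|\operatorname{Cov}_{\pi'_{y,\rho}}(g,Y)|\le C\rho\|g\|_\infty.$$

Taking $g=\operatorname{sign}(Y_j-m_j(y))$ for each $j$ shows that each window has mass at least $3/4$ within distance $C\rho$ of its mean. The gradient bound shows that windows with $|y-y'|\le c\rho$ are within TV distance $1/4$. The two balls around their means must then meet, so $|m(y)-m(y')|\le C\rho$.

The cumulant generating function of $(Y-m(y))/\rho$ has gradient $(m(y+\rho v)-m(y))/\rho$ at $v$. It is therefore uniformly bounded on $|v|\le c$, and the covariance of the window is at most $C\rho^2I$. For $\ell_\rho=\log\nu_\rho$, the identity $\nabla^2\ell_\rho=\rho^{-4}\operatorname{Cov}(Y)-\rho^{-2}I$ now gives

$$\|\nabla^2\ell_\rho\|\le C_1\rho^{-2}\qquad\text{for some }C_1\ge1.$$

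Fix $y$. Put $p=\nabla\ell_\rho(y)$, $\tau^2=\rho^2/(2C_1)$ and $\rho'^2=\rho^2+\tau^2$. Since $\nu_{\rho'}=\nu_\rho*\phi_{\tau^2}$, we have $\nabla\ell_{\rho'}(y-\tau^2p)=\mathbb E\nabla\ell_\rho(y+\xi)$, where $\xi$ has density proportional to

$$\exp\big(\ell_\rho(y+\xi)-\ell_\rho(y)-\langle p,\xi\rangle-|\xi|^2/(2\tau^2)\big).$$

This function lies between $e^{-3|\xi|^2/(4\tau^2)}$ and $e^{-|\xi|^2/(4\tau^2)}$, so $\mathbb E|\xi|\le C\tau$. The Hessian bound yields

$$\|\nabla\ell_\rho\|_\infty\le\|\nabla\ell_{\rho'}\|_\infty+C/\rho.$$

The ratio $\rho'/\rho$ is a fixed constant in $(1,\sqrt{3/2}\,]$. Iterate until the radius enters $(1/2,3/4]$. At those radii $\nabla\ell$ is uniformly bounded, because $\nu$ agrees with Lebesgue measure outside a bounded set. Summing the geometric series gives $\|\nabla\ell_\rho\|_\infty\le C/\rho$.

By Lemma 5, $\nu$ is doubling at radii up to one and its windows satisfy (13). At larger radii, $\nu(\mathbb B(y,\rho))\asymp\rho^d$, so $\nu$ is doubling at all radii. Each annulus $\mathbb B(y,4\rho)\setminus\mathbb B(y,\rho)$ contains a ball of radius $\rho$, and hence a fixed fraction of the mass of $\mathbb B(y,4\rho)$. Thus, for some $\beta>0$,

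$$\nu(\mathbb B(y,\epsilon\rho))\le C\epsilon^\beta\nu(\mathbb B(y,\rho)),\qquad0<\epsilon\le1.\tag{15}$$

**Step 2: logarithms have bounded sensitivity.** Let $\lambda(Y)=\log(\rho+|Y-y|)$, for any $y$ and $\rho\ge0$. Given a window $\pi'_{y',\rho'}$, put $k=|y'-y|/\rho'$ and $R=\rho+(1+k)\rho'$. Then

$$\lambda-\log R\le\log(1+|Y-y'|/\rho'),$$

so (13) controls the upper tail.

For $s\ge3$, the event $\lambda-\log R\le-s$ lies in $\mathbb B(y,e^{-s}(1+k)\rho')$. On that ball the weight $e^{-|Y-y'|^2/(2\rho'^2)}$ is at most $Ce^{-k^2/4}$. By doubling and (15), the ball has measure at most $Ce^{-\beta s}(1+k)^C\nu(\mathbb B(y',\rho'))$. By (13), the event has probability at most $Ce^{-\beta s}$.

Thus $\lambda$ has uniformly bounded variance in every window. By Cauchy–Schwarz, $S_{f_\#\gamma}(g)\le C$ for every bounded $g$ that is a $1$-Lipschitz function of $\lambda$.

**Step 3: most of a ball maps into a ball.** Fix $a$ and $t\le1/2$, and let $\zeta$ be as in Lemma 8. By (6), there is a window $\pi'=\pi'_{y,\rho}$ such that the linear map

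$$\mathsf C(h)=\frac{\sqrt{1-\rho^2}}\rho\operatorname{Cov}_{\pi'}(h\circ f^{-1},Y)$$

satisfies $|\mathsf C(\zeta)|\ge c$. By (13) and Cauchy–Schwarz,

$$|\mathsf C(h)|^2\le C\pi'(h^2\circ f^{-1}).\tag{16}$$

The density of $\pi'$ with respect to $\nu$ is at most $C/\nu(\mathbb B(y,\rho))$, and $\int\zeta^2\circ f^{-1}\,d\nu\le Ct^d$. Taking $h=\zeta$ in (16) therefore gives $\nu(\mathbb B(y,\rho))\le Ct^d$.

Now take $h(x)=\min\{n,\log(1+|f(x)-y|/\rho)\}$. Step 2 and (6) give $S_\gamma(h)\le C$, uniformly in $n$. By linearity,

$$h_t(a)\,\mathsf C(\zeta)=\mathsf C(\zeta h)-\mathsf C\big(\zeta\,(h-h_t(a))\big).$$

The first term on the right is bounded by (16) and (13). The second is bounded by Lemma 8 and (6). Hence $h_t(a)\le C$, and letting $n\to\infty$ gives

$$\mathbb E\log\big(1+|f(a+tG)-y|/\rho\big)\le C.$$

The law of $a+tG$ dominates a fixed multiple of the uniform law on $\mathbb B(a,t)$. By Markov's inequality and doubling, a fixed dilate $E$ of $\mathbb B(y,\rho)$ satisfies

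$$\nu(E)\le Ct^d,\qquad|\mathbb B(a,t)\setminus f^{-1}(E)|\le2^{-d-2}|\mathbb B(a,t)|.\tag{17}$$

**Step 4: the upper bound in (7).** Define

$$V(y,y')=\nu(\mathbb B(y,|y-y'|))+\nu(\mathbb B(y',|y-y'|)).$$

This function is symmetric and vanishes exactly on the diagonal. By doubling, it satisfies the triangle inequality up to a constant, and $V(y,y')\le C\nu(E)$ whenever $y,y'$ lie in a ball $E$. Some positive power of any such quasimetric is comparable to a metric (Macías & Segovia, 1979; Heinonen, 2001, Proposition 14.5).

Suppose $0<t:=2|x-a|\le1/2$, and let $w\in\{a,x\}$. Consider the nested balls $\mathbb B_0=\mathbb B(a,t)$ and $\mathbb B_k=\mathbb B(w,2^{-k}t)$ for $k\ge1$. Let $E_k$ be the balls supplied by (17). The exceptional parts of $\mathbb B_k$ and $\mathbb B_{k+1}$ together occupy less than half of $\mathbb B_{k+1}$. So some $p_k\in\mathbb B_{k+1}$ has $f(p_k)\in E_k\cap E_{k+1}$. Then

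$$V(f(p_{k-1}),f(p_k))\le C(2^{-k}t)^d,\qquad V(f(p_k),f(w))\to0.$$

Summing in the comparable metric places $f(w)$ within $V$-distance $Ct^d$ of a point of $E_0$. This holds for both choices of $w$, so

$$V(f(a),f(x))\le C|x-a|^d.\tag{18}$$

For $|x-a|>1/4$, the same bound holds because $f(x)-x$ is bounded.

**Step 5: the lower bound in (7).** For $x\ne a$, put $E=\mathbb B(f(a),|f(x)-f(a)|)$ and $s^d=\nu(E)$. Choose a maximal $s$-separated subset of $f^{-1}(E)$, with $N$ points. The open balls of radius $s/2$ around these points are disjoint. By (18), their images lie in $\{y:V(f(a),y)\le Cs^d\}$.

That set is contained in an increasing union of balls centered at $f(a)$, each of measure at most $Cs^d$. Each of the $N$ images has measure at least $cs^d$, so $N\le C$. The connected set $f^{-1}(E)$ is covered by $N$ balls of radius $s$, and so has diameter at most $2Ns$. Thus $|x-a|\le Cs$, which completes (7).

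Finally, suppose $0<|x-a|\le|x'-a|$. Put $R=|f(x)-f(a)|$ and $R'=|f(x')-f(a)|$. If $R'<R$, then (7) and (15) give

$$\nu(\mathbb B(f(a),R))\le C\nu(\mathbb B(f(a),R'))\le C(R'/R)^\beta\nu(\mathbb B(f(a),R)).$$

Hence $R/R'\le C$, which is (3). □

## D Bounded unbiased estimation

Fix a class of targets. A real functional $F=F(P)$ is *$(M,T)$-estimable* if one procedure, for every $P$ in the class, uses at most $T$ expected queries and returns a number in $[-M,M]$ with mean $F(P)$. Separate calls use fresh randomness.

We use one result of Nacu & Peres (2005, Theorem 2 and Proposition 21). Let $I\subset(0,1)$ be a closed interval and let $g:I\to(0,1)$ be real analytic. Then a $g(p)$-coin can be simulated exactly from independent $p$-coins, and the number of tosses has exponential tails uniformly in $p\in I$.

**Lemma 9** (Closure rules).

*(a) If $F_i$ is $(M_i,T_i)$-estimable, then $F_1F_2$ is $(M_1M_2,T_1+T_2)$-estimable. If $F_v$ is $(M_v,T_v)$-estimable, measurably in $v$, with $\int M_v\,dv\le M$ and $\int M_vT_v\,dv\le MT$, then $\int F_v\,dv$ is $(M,T)$-estimable. The same holds for sums.*

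*(b) If $F$ is $(M,T)$-estimable, a coin of probability $e^{F-M}$ costs at most $2MT$ expected queries. Thus $e^F$ is $(e^M,2MT)$-estimable.*

*(c) If $F$ is $(M,T)$-estimable with values in a compact interval $I$, and $\Psi$ is real analytic on $I$, then $\Psi(F)$ is $(C,CT)$-estimable with $C=C(M,I,\Psi)$.*

*(d) Suppose $L(v)$ is $(a|v|,T)$-estimable for $v\in\mathbb R^d$. The law $\lambda(dv)\propto e^{L(v)}\phi(v)\,dv$ can be sampled exactly with $CT$ expected queries. If $D$ is a known function with $|D(v)|\le\eta(1+|v|)$, then $\lambda(D)$ is $(C\eta,CT)$-estimable. Here $C=C(a,d)$.*

*(e) If each coordinate of $F\in\mathbb R^d$ is $(M,T)$-estimable, then $\mathcal N(F,I_d)$ can be sampled exactly with $C(M,d)\,T$ expected queries.*

*(f) If $F$ is $(M,T)$-estimable and $|F|\le\Lambda$ on the class, then $F$ is $(C\Lambda,C(1+M/\Lambda)^2T)$-estimable, with $C$ absolute.*

*Proof.* (a) For products, multiply independent estimates. For integrals, select $v$ from the subprobability density $M_v/M$ and multiply its estimate by $M/M_v$. Return zero if no $v$ is selected.

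(b) One estimate yields a coin of probability $p=(1+F/M)/2$. Toss it a Poisson$(2M)$ number of times. All tosses are heads with probability $e^{-2M(1-p)}=e^{F-M}$.

(c) We may assume $I\subset[-M,M]$. Let $M'=1+\sup_I|\Psi|$. The Nacu–Peres theorem converts coins of probability $1/2+F/(4M)$ into a coin of probability $1/2+\Psi(F)/(4M')$. Center and rescale the outcome.

(d) Propose $v$ from the density proportional to $e^{a|v|}\phi(v)$, and accept it with probability $e^{L(v)-a|v|}$ using (b). Each trial costs $O(T)$ in expectation. Its success probability is bounded below because $L(v)\ge-a|v|$.

For the second claim, write $\lambda(D)=\int De^L\phi\big/\int e^L\phi$. By (a) and (b), the numerator is $(C\eta,CT)$-estimable and the denominator is $(C,CT)$-estimable. The denominator lies in a fixed compact subinterval of $(0,\infty)$, so (c) applies to its reciprocal.

(e) Apply (d) with $L(v)=\langle v,F\rangle$.

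(f) By (e) in dimension one, draw $\lceil M^2/\Lambda^2\rceil$ samples from $\mathcal N(F/M,1)$. Their average, multiplied by $M/\Lambda$, is Gaussian with mean $F/\Lambda$ and known variance at most one. Add independent noise to make the variance one. The sign then has mean $2\Phi(F/\Lambda)-1$. Apply (c) to the inverse of $x\mapsto2\Phi(x)-1$ on $[-1,1]$, and multiply by $\Lambda$. □

Now take the class $\mathcal D_U$, and let constants depend on $d,B,U$. For $r\le1/2$, subtract the known term $\sigma s_{\gamma,\sigma}(x)$ from a response. By (10), the sign of coordinate $j$ has mean $2\Phi(\sqrt{B(1-r^2)}\,u_j(z,r))-1$. Rule (c) makes $u_j(z,r)$ a $(C,C)$-estimable functional. By rule (a),

$$L_{z,r}(v):=\log\frac{\mu_r(z+rv)}{\mu_r(z)}=\int_0^1\langle v,u(z+trv,r)\rangle\,dt\quad\text{is }(C|v|,C)\text{-estimable}.\tag{19}$$

**Lemma 10** (Hölder observables). *Let $r\le1/2$ and $0<\alpha\le1$. Let $\psi$ be a known function with $|\psi|\le1$ and $|\psi(x)-\psi(x')|\le(|x-x'|/r)^\alpha$. Then $\pi_{z,r}(\psi)$ is $(C,C)$-estimable on $\mathcal D_U$, with $C=C(d,B,U,\alpha)$.*

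*Proof.* Put $r_k=2^{-k}r$ and $Z_0=z$. Given $Z_k$, let $Z_{k+1}=Z_k+\sqrt3\,r_{k+1}v$, where $v$ has density proportional to

$$\exp\big(L_{Z_k,r_{k+1}}(\sqrt3\,v)\big)\phi(v).$$

By (19) and Lemma 9(d), each transition can be sampled exactly at constant expected cost. Since $\phi_{r_k^2}=\phi_{r_{k+1}^2}*\phi_{3r_{k+1}^2}$,

$$\pi_{Z_k,r_k}=\mathbb E[\pi_{Z_{k+1},r_{k+1}}\mid Z_k].$$

By (13), $|\pi_{x,r_k}(\psi)-\psi(x)|\le C2^{-\alpha k}$ for all $x$. Consequently

$$\pi_{z,r}(\psi)=\psi(z)+\sum_{k\ge0}\mathbb E[\psi(Z_{k+1})-\psi(Z_k)].$$

To estimate term $k$, simulate $Z_k$ and apply the second claim of Lemma 9(d) to

$$D(v)=\psi(Z_k+\sqrt3\,r_{k+1}v)-\psi(Z_k),\qquad|D(v)|\le2^{-\alpha k}(1+|v|).$$

The term is thus $(C2^{-\alpha k},C(k+1))$-estimable. Lemma 9(a) sums the series. □

## E Quasisymmetry implies exact simulation

Assume statement 1 of Theorem 1 and let $P\in\mathcal D_U$. Constants depend on $d,B,U,f$, but not on $P$ or the query. By (10) applied to $f_\#P$, a query corresponds to a pair $(y,\rho)$ with $\rho<1$. Its response is a known vector plus

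$$\sqrt{1-\rho^2}\,u'(y,\rho)+B^{-1/2}G,$$

with $u'$ as in (8). By Lemma 9(e), it suffices to show that each coordinate of $u'$ is $(C,C)$-estimable.

**Choice of scale.** Put $z=f^{-1}(y)$ and $C_0=1+2\sup_x|f(x)-x|$. The distance $r'$ from $z$ to $f^{-1}(\partial\mathbb B(y,\rho))$ is at most $C_0$. Set

$$r=\frac{r'}{2C_0}\le\frac12,\qquad g(v)=\frac{f(z+rv)-y}\rho .$$

The map $g$ satisfies (4) with the same constants as $f$, and $g(0)=0$. Moreover $|g|\le1$ on $\mathbb B(0,2C_0)$, with equality at some boundary point. Comparing $v$ with that point in (4) gives power bounds on $|g(v)|$ from both sides. We also have $|g(v)|\ge r|v|-C_0$, since $\rho<1$. Together these give

$$c|v|^{2\alpha}+c(r|v|)^2-C\le|g(v)|^2\le C(1+|v|)^{2/\alpha}.\tag{20}$$

For $|w-v|\le2$, apply (4) with center $v$ and a comparison point at distance two from $v$:

$$|g(w)-g(v)|\le C(1+|v|)^{1/\alpha}|w-v|^\alpha.\tag{21}$$

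By (4), $f$ is $\alpha$-Hölder on bounded sets. The factor $\phi/(\phi\circ f)$ equals one outside a bounded set. It is therefore globally $\alpha$-Hölder and bounded above and below.

**Localization.** Let $\Psi$ be either $W$ or one coordinate of $\rho^{-1}(f-y)W$. Fix a nonnegative Lipschitz function $\chi$ supported in the unit ball with $\int\chi\phi=1$, and put

$$\psi_v(x)=\chi\Big(\frac{x-z}r-v\Big)\Psi(x).$$

Fubini's theorem gives

$$I(\Psi):=\frac{\int\Psi\,d\mu}{r^d\mu_r(z)}=\int e^{L_{z,r}(v)}\,\pi_{z+rv,r}(\psi_v)\,dv.\tag{22}$$

On $\{|\xi|\ge m\}$, the functions $e^{-|\xi|^2/2}$ and $\xi_je^{-|\xi|^2/2}$ have supremum and Lipschitz constant at most $Ce^{-m^2/4}$. By (20) and (21), $\psi_v/N(v)$ therefore satisfies the hypotheses of Lemma 10, where

$$N(v)=C\exp\big(-c|v|^{2\alpha}-c(r|v|)^2\big).$$

Thus $\pi_{z+rv,r}(\psi_v)$ is $(CN(v),C)$-estimable.

**The mass ratio.** Equations (12) and (13) give

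$$|L_{z,r}(v)|\le\Lambda(v):=C\big(1+\log(1+|v|)+r|v|\big).$$

Apply Lemma 9(f) to (19), and then apply Lemma 9(b). This shows that $e^{L_{z,r}(v)}$ is $(e^{C\Lambda(v)},C(1+|v|)^3)$-estimable. Since $Cr|v|-c(r|v|)^2$ is bounded above,

$$\int e^{C\Lambda(v)}N(v)(1+|v|)^3\,dv\le C$$

uniformly in $r$. By (22) and Lemma 9(a), $I(\Psi)$ is $(C,C)$-estimable.

**Completion.** We have $W\ge c$ on $\mathbb B(z,r)$, so $I(W)\ge c$ by (13). Rules (c) and (a) of Lemma 9 show that each coordinate $I(\Psi)/I(W)$ of $u'$ is $(C,C)$-estimable. This simulates the oracle for $f_\#P$ from the oracle for $P$.

In particular $|u'|\le C$, so $f_\#P\in\mathcal D_{U'}$ for some $U'$ independent of $P$. Applying the result to $f^{-1}$ on $\mathcal D_{U'}$ gives the reverse simulation and completes the proof of Theorem 1. □

## F Proof for linear maps

Similarities preserve cost, and orthogonal maps preserve $\gamma$. By the singular value decomposition, it suffices to treat $A=\operatorname{diag}(a_i)$ with $1\le a_i\le K$.

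For $X\sim\gamma$, the posterior given $AX+\sigma G$ is $\mathcal N(z,R_\sigma^2)$, and the query point can be chosen to give any $z$. Write $h^\sigma=h*\mathcal N(0,R_\sigma^2)$. Gaussian integration by parts gives

$$S_\gamma^A(h)=\sup_{z,\sigma}|D_\sigma\nabla h^\sigma(z)|,\qquad R_\sigma=\operatorname{diag}\frac\sigma{\sqrt{a_i^2+\sigma^2}},\qquad D_\sigma=\operatorname{diag}\frac{a_i\sigma}{a_i^2+\sigma^2}.\tag{23}$$

Direct calculation shows that $D_\sigma\preceq R_\sigma$ and

$$0\preceq R_{\tilde\sigma}^2-R_\sigma^2\preceq3D_\sigma^2\qquad(\sigma\le\tilde\sigma\le2\sigma).\tag{24}$$

To treat both directions together, let $(A,A')$ be the given matrix and the identity, in either order. Unprimed quantities refer to $A$. Fix a query for $A'$, with matrices $R'=\operatorname{diag}(r_i')$ and $D'$. Put

$$\sigma_i=a_ir_i'/2,\qquad\sigma_0=\min_i\sigma_i.$$

In either order, $\sigma_i\le K\sigma_0$. For $\sigma\le\sigma_i$,

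$$(R_\sigma)_{ii}\le\frac{r_i'}2,\qquad r_i'\le\frac52\,\frac{\sigma_i}\sigma\,(D_\sigma)_{ii}.\tag{25}$$

Hence $E:=(R'^2-R_{\sigma_0}^2)^{1/2}\succeq\frac{\sqrt3}2R'$. Let $\mathsf E$ denote convolution with $\mathcal N(0,E^2)$. For bounded $F$, we have $|R'\nabla\mathsf EF|\le\frac2{\sqrt3}\|F\|_\infty$.

**Upper bound in (a).** Put $S=S_\gamma^A(h)$ and $H_k=h^{2^k\sigma_0}$. By (23) and (24),

$$\|H_{k+1}-H_k\|_\infty\le\sqrt3\,S\,\mathbb E|G|\le\sqrt{3d}\,S.$$

The sensitivity of the chosen query for $A'$ is at most $|R'\nabla\mathsf EH_0|$. For an integer $n\ge0$, set $k(i)=\min\{n,\lfloor\log_2(\sigma_i/\sigma_0)\rfloor\}$ and write

$$r_i'\partial_i\mathsf EH_0=r_i'\partial_i\mathsf EH_{k(i)}+\sum_{k<k(i)}r_i'\partial_i\mathsf E(H_k-H_{k+1}).$$

Group the first terms by the value of $k(i)$. By (25), each group with $k(i)<n$ has Euclidean norm at most $5S$, and the last group has norm at most $\frac52K2^{-n}S$. For each $k<n$, the difference terms form a subvector of $R'\nabla\mathsf E(H_k-H_{k+1})$, whose norm is at most $2\sqrt d\,S$. Therefore

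$$S_\gamma^{A'}(h)\le C\big(n\sqrt d+K2^{-n}\big)S_\gamma^A(h).$$

For $n=\lfloor\log_2(1+K/\sqrt d)\rfloor$, the factor is at most $C\sqrt d\log(1+K/\sqrt d)$. Lemma 6(c) gives the upper bound in (9).

**Lower bound in (a).** Take $A=\operatorname{diag}(1,K,\dots,K)$. Write $x=(x_1,w)$ with $w\in\mathbb R^{d-1}$, and put

$$h(x)=\sin(x_1)\,\chi(w),\qquad\chi(w)=\log\Big(1+\frac1{|w|+\sqrt d/K}\Big).$$

Use $z=0$ and $\sigma=1$ in (23). Since $\chi$ is a convex decreasing function of $|w|$, Jensen's inequality gives

$$S_\gamma^A(h)\ge\tfrac12e^{-1/4}\,\mathbb E\chi\Big(\frac G{\sqrt{1+K^2}}\Big)\ge c\log\Big(1+\frac K{\sqrt d}\Big),$$

where $G$ is now standard Gaussian in $\mathbb R^{d-1}$. On the other hand, (11) gives

$$S_\gamma(h)\le\sup_{w,\,r<1}\big(r\chi_r(w)+r|\nabla\chi_r(w)|\big).$$

Both $\chi(w)$ and $|\nabla\chi(w)|$ are at most $1/|w|$. The Gaussian average of a radially decreasing function is largest when the Gaussian is centered. For $d\ge3$, it follows that $S_\gamma(h)\le2\,\mathbb E|G|^{-1}\le C/\sqrt d$.

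For $d=2$, the bound $\chi(w)\le|w|^{-1/2}$ controls the first term. The second equals $|\operatorname{Cov}(\chi(w+rG),G)|$. The function $\chi$ is $1$-Lipschitz in $\log|w|$, and $\log|w+rG|$ has uniformly bounded variance by Step 2 of Appendix C, applied to Lebesgue measure. So $S_\gamma(h)\le C$.

Lemma 7(b), with $\eta$ small enough, now gives the lower bound in (9). When $K=\sqrt d$ and $B=1$, we have $\|h\|_\infty\le1$ and may take $\eta=\delta_0$. Then $T^*(\mathcal P)\ge cd$ and $T^*(A\mathcal P)\le C$. The upper bound in (9) makes both orders exact.

**Proof of (b).** Constants now depend on $d$ and $B$. Let $P=g\gamma$ with $1/2\le g\le3/2$, and put $\ell_\sigma=\log g^\sigma$. After a known shift, the mean response for $A_\#P$ is $D_\sigma\nabla\ell_\sigma(z)$, which has norm at most one. As in (19), the difference $\ell_\sigma(z+D_\sigma v)-\ell_\sigma(z)$ is $(C|v|,C)$-estimable from this oracle.

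For $\sigma\le\tilde\sigma\le2\sigma$,

$$e^{\ell_{\tilde\sigma}(z)-\ell_\sigma(z)}=\mathbb E\exp\Big(\ell_\sigma\big(z+(R_{\tilde\sigma}^2-R_\sigma^2)^{1/2}G\big)-\ell_\sigma(z)\Big)\in[1/3,3].$$

By (24) and Lemma 9(a)–(c), the difference $\ell_{\tilde\sigma}(z)-\ell_\sigma(z)$ is $(C,C)$-estimable.

Let $n=\log(1+K)$ and $L(v)=\ell_{\sigma_0}(z+Ev)-\ell_{\sigma_0}(z)$. Express $L(v)$ as a telescoping sum by changing one coordinate at a time. For coordinate $i$, rise from $\sigma_0$ to $\sigma_i$ in $O(n)$ steps, move by $E_{ii}v_i$, and descend again. By (25), this shows that $L(v)$ is $(C(n+|v|),C)$-estimable.

Since $|L(v)|\le\log3$, rules (f) and (b) of Lemma 9 make $e^{L(v)}$ a $(C,C(n+|v|)^2)$-estimable functional. The shifted mean response for $A'_\#P$ is

$$D'E^{-1}\,\frac{\int v\,e^{L(v)}\phi(v)\,dv}{\int e^{L(v)}\phi(v)\,dv}.$$

The denominator lies in $[1/3,3]$, and $\|D'E^{-1}\|\le2/\sqrt3$. Each coordinate is therefore $(C,Cn^2)$-estimable. Lemma 9(e) simulates the response with $Cn^2$ expected queries. □

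## G Proof of rigidity

**Part (a).** Affine maps preserve cost on these pairs by translation and Theorem 3. In dimension one they are similarities.

Conversely, suppose $f$ preserves cost. Lemma 7(c) and (11), after translation, give $S^f_{\mathcal N(m,I_d)}(h)\le C\|h\|_\infty$ uniformly in $m$. Test this on coordinate signs, as in Step 1 of Appendix C. We obtain a constant $C_1$ such that every posterior of $Y=f(X)$, for $X\sim\mathcal N(m,I_d)$ and any query at scale $\sigma$, satisfies

$$\mathbb E|Y-\mathbb EY|\le C_1\sigma.\tag{26}$$

If $f$ is not affine, the continuous map $f^{-1}$ fails to preserve some midpoint. There are then points $y_0,y_1$ with midpoint $\bar y$, a unit vector $e$, and $\eta>0$ such that $\varphi=\langle e,f^{-1}\rangle$ satisfies

$$\tfrac12\big(\varphi(y_0)+\varphi(y_1)\big)=\varphi(\bar y)+3\eta.$$

Put $\epsilon=C_1\sigma$. Fix $\sigma$ so small that, on the ball of radius $4\epsilon$ around each of these three points, $\varphi$ stays within $\eta$ of its value at the center. For $m=\lambda e$ with $\lambda>0$, the posteriors at scale $\sigma$ are proportional to

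$$\exp\big(\lambda\varphi(y)+\langle v,y-\bar y\rangle\big)\,\nu_0(dy),\qquad\nu_0(dy)=e^{-|y|^2/(2\sigma^2)}f_\#\gamma(dy),\qquad v\in\mathbb R^d.$$

The normalizing constant is finite. It tends to infinity with $|v|$ because $\nu_0$ has full support. At a minimizing $v$, the posterior mean is $\bar y$. By (26), this posterior gives mass at least $1/2$ to $\mathbb B(\bar y,2\epsilon)$. On that ball the exponent is at most

$$\lambda(\varphi(\bar y)+\eta)+2\epsilon|v|.$$

The linear terms at $y_0$ and $y_1$ cancel on averaging. So at one of these points, say $y_i$, the exponent is at least $\lambda(\varphi(\bar y)+3\eta)$. Choose a unit vector $\hat v$ with $\langle v,\hat v\rangle=|v|$. On $\mathbb B(y_i+3\epsilon\hat v,\epsilon)$, the exponent is at least

$$\lambda(\varphi(\bar y)+2\eta)+2\epsilon|v|.$$

By compactness and full support, the $\nu_0$-mass of this ball is bounded below independently of $i$ and $\hat v$. Its posterior mass is therefore at least $ce^{\lambda\eta}$, with $c$ independent of $\lambda$. This is impossible for large $\lambda$.

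**Part (b).** Similarities preserve every cost. By part (a), it remains to treat an invertible linear map $A$ that is not a similarity. The two bisectors of orthonormal eigenvectors of $A^{\mathsf T}A$ with different eigenvalues give orthonormal vectors $e_1,e_2$ whose images are not orthogonal. Write

$$Ae_2=tAe_1+w,\qquad t\ne0,\qquad0\ne w\perp Ae_1.$$

Take $h_N$ from Lemma 7(a), viewed as a function of one variable. It is a nonzero trigonometric polynomial, so some $s\in[1,2]$ has $h_N(st)\ne0$. Let $P$ be the law of $X=Ze_1+s\xi e_2$, where $Z$ is standard normal and $\xi$ is an independent uniform sign. Let $\mathcal P$ be the pair with perturbation $h(X)=h_N(Z)$.

Under isotropic noise, $Z$ and $\xi$ remain independent in every posterior. Hence $S_P(h)\le CN^{-1/2}$, and Lemma 6(b) gives $T^*(\mathcal P)\ge cN/B$.

For the image, $AX=(Z+st\xi)Ae_1+s\xi w$. Query at the origin and let $\sigma\to0$. By symmetry, $\xi$ remains uniform in the posterior, while $Z$ concentrates at $-st\xi$. Since $h_N$ is odd,

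$$\operatorname{Cov}\big(h_N(Z),\langle AX,w\rangle\big)\longrightarrow-s|w|^2h_N(st)\ne0.$$

Dividing by $\sigma$ shows that $S_P^A(h)=\infty$. Lemma 6(a) gives $T^*(A\mathcal P)\le1$, and taking $N$ large completes the proof. □
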